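\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{A Criterion for Convergence in \(\chi^2\) Distance to the Normal Distribution for Regular Sums of Independent or Interacting Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(S_n=(X_1+\cdots+X_n)/\sqrt n\). In two settings we prove that the \(\chi^2\) distance between \(S_n\) and the standard normal law tends to zero if and only if
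\(\int(\E e^{tS_n}-e^{t^2/2})^2e^{-2t^2}\,dt\to0\).
In the first, the summands are independent and satisfy a regularity condition, which holds as soon as their average \(\chi^2\) distance to the normal law is bounded by any constant. In the second, they are dependent: their joint law has interactions of bounded order and of total strength \(O(n)\), and has R\'enyi divergence \(O(n)\) from a normalized, well-conditioned Gaussian law. The criterion extends to every finite R\'enyi order above one. For a centered and normalized stationary mixing Markov chain that satisfies the divergence bound at some order above two, we show that \(\chi^2\) convergence holds exactly when the pressure satisfies \(\Lambda(s)<s^2\) for all \(s\ne0\), and that the distance is then \(O(1/n)\). No rate of mixing is assumed.
\end{abstract}

\section{Introduction}
Let
\[
S_n=\frac{X_1+X_2+\cdots+X_n}{\sqrt n},
\]
where the \(X_j\) are real random variables whose joint law may depend on \(n\). Denote by \(p\) the density of \(S_n\), and by \(\varphi\) the density of a standard normal variable \(\N\). Fix \(1<\alpha<\infty\), put \(\beta=\alpha/(\alpha-1)\), and define
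\[
\|h\|_\varphi=\left(\int_{-\infty}^{+\infty}\left|\frac{h(x)}{\varphi(x)}\right|^\alpha\varphi(x)\,dx\right)^{1/\alpha},
\qquad d_\alpha(S_n)=\|p-\varphi\|_\varphi .
\]
The main case is \(\alpha=\beta=2\), in which \(d_2(S_n)^2=\chi^2(S_n,\N)\). The R\'enyi divergence of random vectors \(X\) and \(Z\) with densities \(f\) and \(q\) is
\[
D_\alpha(X\|Z)=\frac1{\alpha-1}\log\int f^\alpha q^{1-\alpha}.
\]
Thus \(D_2=\log(1+\chi^2)\) and \(\|p\|_\varphi=\exp(D_\alpha(S_n\|\N)/\beta)\). The relations \(d_\alpha(S_n)\to0\) and \(D_\alpha(S_n\|\N)\to0\) are equivalent \citep[Proposition 3.2]{bcg}. They imply convergence in relative entropy and in total variation.

The central limit theorem in \(\chi^2\) distance was first studied by \cite{fomin}, and further sufficient conditions were found by \cite{dm}. For identically distributed independent summands the question is settled.

\begin{thm}[\citealp{bcg}]\label{thm_bcg}
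Let the \(X_j\) be independent copies of a random variable with zero mean and unit variance. Then \(D_\alpha(S_n\|\N)\to0\) if and only if this divergence is finite for some \(n\) and \(\E e^{sX_1}<e^{\beta s^2/2}\) for all real \(s\neq0\).
\end{thm}

There are versions for \(\alpha=\infty\) \citep{bg} and for lattice laws \citep{fuli}, again for independent copies of one variable. Much less is known when the laws differ. For independent standardized summands, \cite{zach} proved that \(\chi^2(S_n,\N)=O(1/n)\) provided
\begin{equation}\label{average}
\frac1n\sum_{j=1}^n\chi^2(X_j,\N)\leqslant0.82 .
\end{equation}
\cite{lll} weakened this smallness condition and allowed conditional independence. They also treated independent summands whose laws come from a fixed finite family with positive limiting frequencies. For these they obtained a necessary and sufficient condition in terms of an integral of the Laplace transform, and they extended it to finite mixtures. They raised the question of a criterion for general independent summands.

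We show that an integral criterion of this kind holds for independent triangular arrays under a regularity assumption that involves no smallness and no finite family. We show that it also holds for Markov chains and Gibbs measures. Fix \(M\geqslant1\). The two settings are as follows.

\medskip\noindent
\textbf{Condition (I).} The variables \(X_1,\ldots,X_n\) are independent, and there are numbers \(v_j\geqslant0\) with \(v_1+\cdots+v_n=n\) such that:
\begin{itemize}
\item[(I1)] \(\E e^{sX_j}\leqslant\exp(a_j+\beta v_js^2/2)\) for all real \(s\), where \(a_1+\cdots+a_n\leqslant Mn\);
\item[(I2)] there are at least \(n/M\) disjoint sets \(J\subset\{1,\ldots,n\}\) for which
\[
v_J:=\sum_{j\in J}v_j\geqslant\frac1M,\qquad D_\alpha\Bigl(v_J^{-1/2}\sum_{j\in J}X_j\,\Big\|\,\N\Bigr)\leqslant M .
\]
\end{itemize}

If the average of the \(D_\alpha(X_j\|\N)\) is at most \(m\), then H\"older's and Markov's inequalities give (I) with \(v_j=1\) and \(M=\max(2,2m)\). So (I) covers (\ref{average}) with \(0.82\) replaced by any constant. For large \(n\) it also follows from the finiteness assumption of Theorem \ref{thm_bcg}, and from the hypotheses of Theorem 1 of \cite{lll}.

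\medskip\noindent
\textbf{Condition (G).} The vector \(X=(X_1,\ldots,X_n)\) has a density \(f\), and:
\begin{itemize}
\item[(G1)] \(D_\alpha(X\|Z)\leqslant Mn\) for some centered Gaussian vector \(Z\) such that \(\operatorname{Var}(Z_1+\cdots+Z_n)=n\) and the eigenvalues of its covariance matrix lie in \([1/M,M]\);
\item[(G2)] \(f(x)=\prod_AF_A(x_A)\), where \(A\) runs over the nonempty subsets of \(\{1,\ldots,n\}\) with \(|A|\leqslant M\), the functions \(F_A:\R^A\to[0,\infty)\) are measurable, and
\[
\sum_{|A|\geqslant2}\varepsilon_A\leqslant Mn,\qquad\text{where}\quad\varepsilon_A=1-\frac{\inf F_A}{\sup F_A}\in[0,1].
\]
\end{itemize}

For independent summands and standard \(Z\), (G1) is again a bound on the average divergence. Since \(\varepsilon_A\leqslant1\), (G2) holds for every Markov chain with a joint density. It also holds for every finite-range interaction on a finite part of \(\mathbb Z^d\), including unbounded and hard-core ones. If \(F_A=e^{-\Phi_A}\), then \(\varepsilon_A\leqslant\sup\Phi_A-\inf\Phi_A\). Hence absolutely summable long-range interactions and bounded mean-field interactions, of bounded order, are allowed too. The temperature is arbitrary.

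Write \(\|\cdot\|\) for the norm of \(L^\alpha(\R,dt)\), and put
\[
L(z)=\E e^{zS_n},\quad\Psi(t)=L(t)e^{-\beta t^2/2},\quad\Psi_0(t)=e^{-(\beta-1)t^2/2},\quad\Delta_n=\|\Psi-\Psi_0\| .
\]
Unless stated otherwise, \(c,C,n_0\) are positive constants that depend only on \(\alpha\) and \(M\). They may change from line to line. Our main result is the following.

\begin{thm}\label{thm_main}
There is \(\theta=\theta(\alpha,M)\in(0,1)\) such that, if (I) or (G) holds and \(n\geqslant n_0\), then
\begin{equation}\label{main_ineq}
c\,\Delta_n\leqslant d_\alpha(S_n)\leqslant C\bigl(\Delta_n+\Delta_n^\theta+e^{-cn}\bigr).
\end{equation}
For a triangular array whose rows satisfy (I) or (G) with a fixed \(M\), the following are equivalent:
\begin{enumerate}
\item \(d_\alpha(S_n)\to0\);
\item \(\Delta_n\to0\);
\item \(S_n\to\N\) in distribution, and \(\displaystyle\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|t|>R}\Psi(t)^\alpha\,dt=0\).
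\end{enumerate}
\end{thm}

Nothing is assumed about the decay of correlations. Some regularity is needed, however. The equivalence can fail if the average in (\ref{average}) tends to infinity, however slowly (Example \ref{exm_growth}), or if (G2) is dropped (Example \ref{exm_interaction}).

Under further normalization we can identify the size of the distance. Let \(H_3(x)=x^3-3x\). We write \(u\asymp v\) if \(cv\leqslant u\leqslant Cv\).

\begin{thm}\label{thm_rate}
There is \(\delta=\delta(\alpha,M)>0\) with the following property. Let \(n\geqslant n_0\), and assume one of the following:
\begin{itemize}
\item[(a)] (I) holds, with \(\E X_j=0\) and \(\E X_j^2=v_j\leqslant M\) for all \(j\);
\item[(b)] (G) holds, \(\E S_n=0\), \(|\E S_n^2-1|\leqslant M/n\), and \(L(z)\neq0\) for all complex \(z\) with \(|z|<\sqrt n/M\).
\end{itemize}
Put \(\kappa=\E S_n^3\) and \(T_n=\bigl(\int_{|t|>\delta\sqrt n}\Psi(t)^\alpha\,dt\bigr)^{1/\alpha}\). Then \(|\kappa|\leqslant C/\sqrt n\) and
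\[
\Bigl\|p-\Bigl(1+\frac\kappa6H_3\Bigr)\varphi\Bigr\|_\varphi+\frac1n\asymp T_n+\frac1n .
\]
In particular, for \(\alpha=2\),
\[
\chi^2(S_n,\N)-\frac{\kappa^2}6+\frac1{n^2}\asymp\int_{|t|>\delta\sqrt n}\bigl(\E e^{tS_n}\bigr)^2e^{-2t^2}\,dt+\frac1{n^2}.
\]
\end{thm}

These theorems contain Theorem \ref{thm_bcg} and the orders of convergence found by \cite{zach}; see Example \ref{exm_old}. They do not give his explicit dependence on the average (\ref{average}), or the expansions to all orders of \cite{bcg} and \cite{lll}.

For stationary Markov chains the absence of zeros need not be assumed, and the criterion becomes a pointwise inequality. We call a stationary chain \emph{mixing} if \(\E g_1(X_1)g_2(X_n)\to\E g_1(X_1)\,\E g_2(X_1)\) for all bounded measurable \(g_1,g_2\). No rate is required. Define the pressure by
\[
\Lambda(s)=\limsup_{n\to\infty}\Lambda_n(s),\qquad\Lambda_n(s)=\frac1n\log\E e^{s(X_1+\cdots+X_n)}.
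\]

\begin{thm}\label{thm_markov}
Let \((X_j)\) be a stationary mixing Markov chain on \(\R\), with \(\E X_1=0\) and \(\E S_n^2\to1\). Suppose that, for some \(\alpha'>\alpha\) and a fixed \(M\), condition (G1) holds with \(\alpha'\) in place of \(\alpha\) for all large \(n\). Then \(\Lambda\) is analytic near zero, and
\[
d_\alpha(S_n)\to0\quad\Longleftrightarrow\quad\Lambda(s)<\frac{\beta s^2}2\ \text{ for all real }s\neq0 .
\]
If these conditions hold, then \(d_\alpha(S_n)=O(n^{-1/2})\), and for \(\alpha=2\)
\[
\chi^2(S_n,\N)=\frac{\Lambda'''(0)^2}{6n}+O\Bigl(\frac1{n^2}\Bigr).
\]
The implied constants depend on the chain.
\end{thm}

The divergence assumption holds at every order if, for instance, the chain lives on a bounded interval and has a bounded transition density. As a further application, Theorem \ref{thm_ferro} shows that \(\chi^2(S_n,\N)\asymp(3-\E S_n^4)^2\) for large ferromagnets with uniform spins, total coupling \(O(n)\) and variance of order \(n\).

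The arguments of \cite{zach} and \cite{lll} rest on Hermite expansions. Like \cite{bcg}, we use exponential tilting and Fourier inversion instead. The difficulty is that all tilts must be controlled at once, while a tilted law may be almost singular. The key observation is that the divergence of the tilted law from a suitably shifted Gaussian is large only where \(\Psi\) is very small. So either many tilted summands are regular, or the tilt contributes almost nothing. For dependent variables we first reach conditional independence by an expansion in the style of \cite{es}, followed by conditioning on most of the sites. Such conditioning goes back to the local limit theorem of \cite{dt}; see \cite{ps} for summable pair potentials. Theorem \ref{thm_markov} uses the spectral method of \cite{nagaev}. The new point there is that (G1) by itself produces a space on which all the tilted transition operators are compact.

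\section{Proofs}
\subsection{The distance \(d_\alpha\) and the Laplace transform}
Let \(h\) be a real function with \(\int|h(x)|e^{tx}\,dx<\infty\) for all real \(t\). Put
\[
Vh(t,y)=e^{-\beta t^2/2}\int_{-\infty}^{+\infty}e^{(t+iy)x}h(x)\,dx .
\]
Thus \(Vp(t,0)=\Psi(t)\) and \(V\varphi(t,0)=\Psi_0(t)\). The following facts are standard.

\begin{lem}\label{lem_transform}
We have
\begin{gather}
|Vh(t,y)|\leqslant\|h\|_\varphi,\qquad\|Vh(\cdot,0)\|\leqslant C\|h\|_\varphi,\label{easy}\\
\|h\|_\varphi\leqslant C\,\Bigl\|\int_{-\infty}^{+\infty}|Vh(\cdot,y)|\,dy\Bigr\| .\label{inversion}
\end{gather}
\end{lem}
\begin{proof}
The first inequality is H\"older's, since \((\E e^{\beta t\N})^{1/\beta}=e^{\beta t^2/2}\). Let \(g(x)=h(x)e^{x^2/(2\beta)}\). Then \(\|h\|_\varphi=(2\pi)^{1/(2\beta)}\|g\|\) and
\begin{equation}\label{window}
Vh(t,y)=\int g(x)e^{-(x-\beta t)^2/(2\beta)}e^{iyx}\,dx .
\end{equation}
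Young's convolution inequality gives the second bound in (\ref{easy}). For each \(t\), Fourier inversion in (\ref{window}) gives
\[
\int_{|x-\beta t|\leqslant1}|g(x)|^\alpha\,dx\leqslant C\Bigl(\int|Vh(t,y)|\,dy\Bigr)^\alpha .
\]
Integrating over \(t\), we obtain (\ref{inversion}).
\end{proof}

\subsection{Products of characteristic functions}
We write \(\widehat u\) for the characteristic function of a density \(u\). Estimate (\ref{one_factor}) below is of the type introduced by \cite{stat}. What matters in the next lemma is that \(K\) may be taken as large as we please.

\begin{lem}\label{lem_product}
Let \(u_1,\ldots,u_m\) be probability densities. Let \(\gamma_1,\ldots,\gamma_m\) be normal densities with arbitrary means and with variances at least \(1/M\). Put
\[
B_j=\Bigl(\int u_j^\alpha\gamma_j^{1-\alpha}\Bigr)^{1/\alpha},\qquad B=B_1\cdots B_m .
\]
For every \(K\geqslant1\) there are \(c_K,C_K>0\), depending only on \(\alpha,M,K\), such that for \(m\geqslant m_0(\alpha)\)
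\[
\int_{-\infty}^{+\infty}\Bigl(\prod_{j=1}^m|\widehat u_j(y)|-e^{-c_Kmy^2}\Bigr)_+dy\leqslant C_K\bigl(e^{-c_Km}+K^{-m}B\bigr).
\]
\end{lem}
\begin{proof}
By Jensen's inequality \(B_j\geqslant1\). We may assume that \(B_1\leqslant\cdots\leqslant B_m<\infty\). Let \(k=\lceil\max(2,\beta)\rceil\) and \(m_0=4k\). The exponent \(k'\) conjugate to \(k\) is at most \(\min(2,\alpha)\), and \(\gamma_j\leqslant C\). Hence the Hausdorff--Young inequality gives
\begin{equation}\label{hy}
\|\widehat u_j\|_{L^k}\leqslant C\|u_j\|_{L^{k'}}\leqslant C\Bigl(\int(u_j/\gamma_j)^{k'}\gamma_j\Bigr)^{1/k'}\leqslant CB_j .
\end{equation}

Suppose first that \(B>K^{2m}\). We keep only the first \(k\) factors and use H\"older's inequality:
\[
\int\prod_{j=1}^m|\widehat u_j|\leqslant CB_1\cdots B_k\leqslant CB^{k/m}\leqslant CB^{1/2}\leqslant CK^{-m}B .
\]

Suppose now that \(B\leqslant K^{2m}\). Then \(B_j\leqslant K^4\) for \(j\leqslant\lceil m/2\rceil\). We claim that for these \(j\)
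\begin{equation}\label{one_factor}
|\widehat u_j(y)|\leqslant\exp\bigl(-\tfrac12\eta\min(y^2,1)\bigr)
\end{equation}
with some \(\eta=\eta(\alpha,M,K)>0\). Given \(y\ne0\), choose \(x_0\) so that
\[
1-|\widehat u_j(y)|=\int\bigl(1-\cos y(x-x_0)\bigr)u_j(x)\,dx .
\]
Let \(E\) be the set where \(1-\cos y(x-x_0)\leqslant\eta\min(y^2,1)\). It is covered by intervals of length \(C\sqrt\eta\min(1,1/|y|)\), repeated with period \(2\pi/|y|\). As \(\gamma_j\) is unimodal and bounded by \(C\), we get
\[
\int_E\gamma_j\leqslant C\sqrt\eta\,\min(1,1/|y|)(1+|y|)\leqslant C\sqrt\eta .
\]
By H\"older's inequality, \(\int_Eu_j\leqslant K^4(C\sqrt\eta)^{1/\beta}\), which is at most \(1/2\) for small \(\eta\). This proves (\ref{one_factor}).

For \(|y|\leqslant1\) the product is therefore at most \(e^{-\eta my^2/4}\). For \(|y|>1\) we apply (\ref{hy}) to the first \(k\) factors and (\ref{one_factor}) to the next \(\lceil m/2\rceil-k\geqslant m/4\) factors. The integral over \(|y|>1\) is then at most \(CK^{4k}e^{-\eta m/8}\).
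\end{proof}

\subsection{Characteristic functions of the tilted sums}
The proof of Theorem \ref{thm_main} uses (I) and (G) only through the next proposition.

\begin{prop}\label{prop_decay}
Assume (I) or (G), and let \(n\geqslant n_0\). Then \(L\) is entire, \(\|\Psi\|\leqslant e^{Cn}\), and \(p=p_1+p_2\), where \(p_1,p_2\geqslant0\), \(\|p_2\|_\varphi\leqslant e^{-n}\), and
\begin{equation}\label{decay}
\int_{-\infty}^{+\infty}\bigl(|Vp_1(t,y)|-\Psi(t)e^{-cy^2}\bigr)_+dy\leqslant Ce^{-cn}\Psi(t)+r(t)
\end{equation}
for a function \(r\geqslant0\) with \(\|r\|\leqslant Ce^{-cn}\). Under (I) one can take \(p_2=0\).
\end{prop}

\begin{proof}[Proof under condition (I)]
By (I1), \(L\) is entire, and taking \(s=0\) shows that \(a_j\geqslant0\). Choose sets \(J_0,\ldots,J_m\) as in (I2), with \(m=\lceil n/M\rceil-1\geqslant n/(2M)\). Put
\[
Y_i=\sum_{j\in J_i}X_j,\qquad\tau_i=v_{J_i},\qquad\psi_i(s)=e^{-\beta\tau_is^2/2}\,\E e^{sY_i}.
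\]
Fix \(t\) and let \(s=t/\sqrt n\). Applying (I1) to the summands outside these sets, we get \(\Psi(t)\leqslant e^{Mn}\psi_0(s)\cdots\psi_m(s)\). By (\ref{easy}) and (I2), we have \(\psi_i\leqslant e^M\) and \(\|\psi_0(\cdot/\sqrt n)\|\leqslant C\sqrt n\). Hence \(\|\Psi\|\leqslant e^{Cn}\).

Let \(u_i\) be the density of \(Y_i\) multiplied by \(e^{sx}/\E e^{sY_i}\). By independence,
\[
|Vp(t,y)|\leqslant\Psi(t)\prod_{i=1}^m|\widehat u_i(y/\sqrt n)| .
\]
Let \(\gamma_i\) be the normal density with mean \(\beta\tau_is\) and variance \(\tau_i\). It equals the centered normal density of that variance multiplied by \(e^{\beta sx-\beta^2\tau_is^2/2}\). Since \((\alpha-1)\beta=\alpha\), the factors exponential in \(x\) cancel in \(u_i^\alpha\gamma_i^{1-\alpha}\), and
\[
B_i=\frac{\exp\bigl(D_\alpha(\tau_i^{-1/2}Y_i\|\N)/\beta\bigr)}{\psi_i(s)}\leqslant\frac{e^M}{\psi_i(s)} .
\]
Thus \(\Psi(t)B_1\cdots B_m\leqslant e^{2Mn}\psi_0(s)\). Apply Lemma \ref{lem_product} with \(K=e^{6M^2}\), so that \(K^m\geqslant e^{3Mn}\). The left side of (\ref{decay}), with \(p_1=p\), is at most
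\[
C\sqrt n\bigl(e^{-cn}\Psi(t)+e^{-Mn}\psi_0(t/\sqrt n)\bigr).
\]
This is of the required form.
\end{proof}

Under (G) we need a substitute for the exact cancellation just used. Let \(\Sigma\) and \(q\) be the covariance matrix and the density of \(Z\). Put \(\mathbf e=(1,\ldots,1)/\sqrt n\) and \(S(x)=\langle\mathbf e,x\rangle\), so that \(\langle\Sigma\mathbf e,\mathbf e\rangle=1\). Let \(\Gamma_t\) be the Gaussian density on \(\R^n\) with mean \(\beta t\Sigma\mathbf e\) and independent coordinates of variance \(2M\).

\begin{lem}\label{lem_tilt}
Under (G1), the function
\[
N(t)=e^{-\beta t^2/2}\Bigl(\int_{\R^n}\bigl(f(x)e^{tS(x)}\bigr)^\alpha\Gamma_t(x)^{1-\alpha}\,dx\Bigr)^{1/\alpha}
\]
satisfies \(\|N\|\leqslant e^{C_0n}\), where \(C_0=C_0(\alpha,M)\).
\end{lem}
\begin{proof}
Let \(Q(x)=\langle\Sigma^{-1}x,x\rangle\) and \(w=x-\beta t\Sigma\mathbf e\). Then \(Q(w)=Q(x)-2\beta tS(x)+\beta^2t^2\), so
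\[
\alpha tS(x)-\frac{\alpha\beta t^2}2=\frac{\alpha-1}2\bigl(Q(x)-Q(w)\bigr).
\]
Since \(|w|^2\leqslant MQ(w)\) and \(\det\Sigma\geqslant M^{-n}\), we have
\[
\Gamma_t(x)^{-1}\leqslant(4\pi M)^{n/2}e^{Q(w)/4},\qquad e^{Q(x)/2}\leqslant\Bigl(\frac M{2\pi}\Bigr)^{n/2}q(x)^{-1}.
\]
The Cauchy inequality gives \(Q(w)\geqslant\langle\mathbf e,w\rangle^2=(S(x)-\beta t)^2\). Therefore
\[
N(t)^\alpha\leqslant(2M^2)^{n(\alpha-1)/2}\int f(x)^\alpha q(x)^{1-\alpha}e^{-(\alpha-1)(S(x)-\beta t)^2/4}\,dx .
\]
Integrate over \(t\) and use (G1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_decay} under condition (G)]
The variable \(S(Z)\) is standard normal, and R\'enyi divergence does not increase under maps. So \(\|p\|_\varphi\leqslant e^{Mn}\). By H\"older's inequality \(L\) is entire, and (\ref{easy}) gives \(\|\Psi\|\leqslant e^{Cn}\).

\emph{Step 1: expansion of the density.} For \(|A|\geqslant2\) let \(\mu_A=\inf F_A\). Then \(\mu_A\leqslant F_A\) and \(0\leqslant F_A-\mu_A\leqslant\varepsilon_AF_A\). For a family \(\omega\) of such sets put
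\[
f_\omega=\prod_{j=1}^nF_{\{j\}}\prod_{A\in\omega}(F_A-\mu_A)\prod_{A\notin\omega,\ |A|\geqslant2}\mu_A,\qquad\varepsilon_\omega=\prod_{A\in\omega}\varepsilon_A .
\]
Then \(f=\sum_\omega f_\omega\) and \(0\leqslant f_\omega\leqslant\varepsilon_\omega f\). By (G2),
\begin{equation}\label{sum_eps}
\sum_\omega\varepsilon_\omega\leqslant e^{Mn},\qquad\sum_{|\omega|>5Mn}\varepsilon_\omega\leqslant e^{-5Mn}\prod_{|A|\geqslant2}(1+e\varepsilon_A)\leqslant e^{-2Mn}.
\end{equation}
Let \(p_\omega\) be the density of the image of \(f_\omega(x)\,dx\) under \(S\). Let \(p_1\) be the sum of the \(p_\omega\) with \(|\omega|\leqslant5Mn\), and let \(p_2\) be the sum of the others. Then \(p_2\leqslant e^{-2Mn}p\), so \(\|p_2\|_\varphi\leqslant e^{-n}\).

\emph{Step 2: conditional independence.} Fix \(\omega\) with \(|\omega|\leqslant5Mn\) and \(\int f_\omega>0\). Join two indices by an edge if some \(A\in\omega\) contains both. This graph has average degree at most \(5M^3\). By Tur\'an's theorem it has a set \(J\) of \(m=\lceil n/(6M^3)\rceil\) pairwise non-adjacent vertices.

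Fix \(t\), and put \(\Psi_\omega(t)=Vp_\omega(t,0)\). Consider the probability density
\[
g(x)=\frac{f_\omega(x)e^{tS(x)-\beta t^2/2}}{\Psi_\omega(t)},
\]
and write \(\E_g\) for expectation under \(g\). This density is a product of factors, each of which involves at most one coordinate from \(J\). Hence, given \(x'=(x_j)_{j\notin J}\), the coordinates in \(J\) are independent. Denote their conditional densities by \(u_j\). Then
\begin{equation}\label{conditional}
|Vp_\omega(t,y)|\leqslant\Psi_\omega(t)\,\E_g\prod_{j\in J}|\widehat u_j(y/\sqrt n)| .
\end{equation}

\emph{Step 3: the conditional divergences.} Write \(\Gamma_t(x)=\Gamma'(x')\prod_{j\in J}\gamma_j(x_j)\). Define \(B=B(x')\) from these \(u_j\) and \(\gamma_j\) as in Lemma \ref{lem_product}. Multiplying \(B(x')\) by the marginal density of \(x'\) and integrating, we find
\[
\E_gB=\int\Bigl(\int g^\alpha\Gamma_t^{1-\alpha}\,dx_J\Bigr)^{1/\alpha}\Gamma'(x')^{1/\beta}\,dx'\leqslant\Bigl(\int g^\alpha\Gamma_t^{1-\alpha}\,dx\Bigr)^{1/\alpha},
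\]
by H\"older's inequality. Since \(f_\omega\leqslant\varepsilon_\omega f\), it follows that
\[
\Psi_\omega(t)\,\E_gB\leqslant\varepsilon_\omega N(t).
\]

\emph{Step 4: summation.} Choose \(K=K(\alpha,M)\) so that \(K^m\geqslant e^{(C_0+M+1)n}\). We apply Lemma \ref{lem_product} under the expectation in (\ref{conditional}), using the convexity of \(u\mapsto u_+\). This gives
\[
\int\bigl(|Vp_\omega(t,y)|-\Psi_\omega(t)e^{-cy^2}\bigr)_+dy\leqslant C\sqrt n\bigl(e^{-cn}\Psi_\omega(t)+K^{-m}\varepsilon_\omega N(t)\bigr).
\]
Now sum over \(|\omega|\leqslant5Mn\), using \(\sum_\omega\Psi_\omega=\Psi\) and (\ref{sum_eps}). We obtain (\ref{decay}) with \(r=C\sqrt n\,e^{-(C_0+1)n}N\). Lemma \ref{lem_tilt} gives the bound on \(\|r\|\).
\end{proof}

\subsection{The criterion}
Proposition \ref{prop_decay} lets us discard large frequencies in (\ref{inversion}). Put \(\Psi_1(t)=(1+|t|^3)\Psi_0(t)\).

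\begin{lem}\label{lem_cutoff}
Assume (I) or (G), and let \(n\geqslant n_0\). Let \(h=p-(1+aH_3)\varphi\), where \(|a|\leqslant1\). For every \(R>0\) and every measurable \(U\subset\R\),
\[
\begin{split}
\|h\|_\varphi&\leqslant C\,\Bigl\|\mathbf 1_U\int_{-R}^R|Vh(\cdot,y)|\,dy\Bigr\|+C\|\mathbf 1_{\R\setminus U}(\Psi+\Psi_1)\|\\
&\quad+C\bigl(e^{-cR^2}+e^{-cn}\bigr)(1+\|\Psi\|).
\end{split}
\]
\end{lem}
\begin{proof}
The case \(R>\sqrt n\) follows from the case \(R=\sqrt n\), so let \(R\leqslant\sqrt n\). We apply (\ref{inversion}) to \(h-p_2=p_1-(1+aH_3)\varphi\).

On \(U\times[-R,R]\) we use \(|V(h-p_2)(t,y)|\leqslant|Vh(t,y)|+Vp_2(t,0)\). By (\ref{easy}), the second term contributes at most \(C\sqrt n\,e^{-n}\).

Elsewhere we use the fact that the Laplace transform of \((1+aH_3)\varphi\) is \((1+az^3)e^{z^2/2}\). It gives
\[
|V(h-p_2)(t,y)|\leqslant C\bigl(\Psi(t)+\Psi_1(t)\bigr)e^{-cy^2}+\bigl(|Vp_1(t,y)|-\Psi(t)e^{-cy^2}\bigr)_+ .
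\]
We integrate the first term over \(|y|>R\) if \(t\in U\), and over all \(y\) if \(t\notin U\). The second term is controlled by (\ref{decay}). Adding \(\|p_2\|_\varphi\leqslant e^{-n}\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let \(h=p-\varphi\). Since \(\Delta_n=\|Vh(\cdot,0)\|\), the lower bound follows from (\ref{easy}). If \(\Delta_n=0\), then \(p=\varphi\). Otherwise put \(W=1+\|\Psi\|+\|\Psi_0\|\), so that \(\Delta_n<W\leqslant C+\Delta_n\). Define \(Y>0\) by \(\Delta_n=We^{-\beta Y^2/2}\).

The entire function \(\Phi(z)=(L(z)-e^{z^2/2})e^{-\beta z^2/2}\) satisfies
\[
|\Phi(t+iy)|=|Vh(t,y)|e^{\beta y^2/2}\leqslant\bigl(\Psi(t)+\Psi_0(t)\bigr)e^{\beta y^2/2}.
\]
Hence \(\|\Phi(\cdot+iy)\|\leqslant We^{\beta y^2/2}\), while on the real line \(\|\Phi\|=We^{-\beta Y^2/2}\). Apply the three lines theorem on \(0\leqslant\operatorname{Im}z\leqslant Y\) to the functions \(z\mapsto\int\Phi(s+z)g(s)\,ds\), where \(g\) is bounded, has compact support and satisfies \(\|g\|_{L^\beta}\leqslant1\). We obtain
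\[
\|\Phi(\cdot+iy)\|\leqslant We^{-\beta Y^2/2+\beta yY},\qquad0\leqslant y\leqslant Y .
\]
Since \(|Vh(t,y)|\) is even in \(y\), this means that
\[
\|Vh(\cdot,y)\|\leqslant We^{-\beta(Y-|y|)^2/2},\qquad|y|\leqslant Y .
\]
The integral of the right side over \(|y|\leqslant Y/2\) is at most \(CWe^{-\beta Y^2/8}\). Use Lemma \ref{lem_cutoff} with \(a=0\), \(U=\R\) and \(R=Y/2\), together with Minkowski's inequality. For some \(\theta\in(0,1)\) we get
\[
d_\alpha(S_n)\leqslant CW\bigl(e^{-\theta\beta Y^2/2}+e^{-cn}\bigr)=CW^{1-\theta}\Delta_n^\theta+CWe^{-cn}.
\]
This proves (\ref{main_ineq}).

Statements 1 and 2 are now equivalent, and together they imply 3. Assume 3. For every large \(R\) and all large \(n\), each of the intervals \([R,R+1]\) and \([-R-1,-R]\) contains a point where \(\Psi\leqslant1\). By convexity, \(L\) is bounded on \([-R,R]\) uniformly in large \(n\). So for each \(t\) the variables \(e^{tS_n}\) are uniformly integrable, and \(L(t)\to e^{t^2/2}\). Dominated convergence on \([-R,R]\) and the tail condition give \(\Delta_n\to0\).
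\end{proof}

\noindent\textbf{Remark.} When \(p_2=0\), the left side of (\ref{decay}) is convex in the law of \(S_n\), while \(\Psi\) is linear in it. By Minkowski's inequality, Proposition \ref{prop_decay} then passes to mixtures. So Theorem \ref{thm_main} also holds if (I) is satisfied almost surely, with a non-random \(M\), by the conditional law given some \(\sigma\)-algebra.

\begin{exm}\label{exm_growth}
Let \(\alpha=2\), and let \(w=w_n\in(0,1)\) tend to zero arbitrarily slowly. For large \(n\), let \(X_1,\ldots,X_n\) be independent with the law
\[
(1-\rho)N(\mu,v)+\rho N(n,w^2),\qquad\rho=w^{1/(4n)}e^{-n^2/(4-2w^2)}.
\]
Here \(\mu\) and \(v\) are chosen to give zero mean and unit variance. Then \(v<1\), and both \(\mu\) and \(1-v\) are \(O(n^2e^{-n^2/4})\). Recall that
\[
1+\chi^2\bigl(N(b,w^2),\N\bigr)=\frac{e^{b^2/(2-w^2)}}{w\sqrt{2-w^2}} .
\]
This gives \(\chi^2(X_j,\N)=O(1/w)\). The law of \(S_n\) dominates \(\rho^nN(n^{3/2},w^2)\), so the same formula gives \(1+\chi^2(S_n,\N)\geqslant(2w)^{-1/2}\to\infty\).

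Nevertheless \(\Delta_n\to0\). The two components give \(e^{-s^2}\E e^{sX_1}=g_1(s)+g_2(s)\), where
\[
g_1(s)\leqslant2e^{-s^2/4},\qquad g_2(s)\leqslant w^{1/(4n)}e^{-(s-s_0)^2/2},\qquad s_0=\frac n{2-w^2}.
\]
Expand \(\Psi(t)=(g_1+g_2)^n(t/\sqrt n)\). The term \(g_1^n\) tends to \(\Psi_0\) in \(L^2\). The term \(g_2^n\) has norm \(O(w^{1/4})\). The remaining terms together have norm \(O(n4^ne^{-n^2/32})\).
\end{exm}

\begin{exm}\label{exm_interaction}
Let \(f(x)=(1+\sin nS(x))\prod_j\varphi(x_j)\). Then (G1) holds for every \(\alpha\), and \(L(t)=e^{t^2/2}(1+e^{-n^2/2}\sin nt)\). So \(\Delta_n\to0\), although \(\chi^2(S_n,\N)\to1/2\).
\end{exm}

\subsection{The rate of convergence}
\begin{lem}\label{lem_local}
Under either hypothesis of Theorem \ref{thm_rate}, and for \(n\geqslant n_0\), we have \(|\kappa|\leqslant C/\sqrt n\) and
\begin{align}
\Bigl|e^{-z^2/2}L(z)-1-\frac\kappa6z^3\Bigr|&\leqslant\frac{Ce^{C|z|}}n&&\text{for complex }|z|\leqslant c_1\log n,\label{local1}\\
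\Psi(t)&\leqslant e^{-(\beta-1)t^2/4}&&\text{for real }|t|\leqslant\delta\sqrt n,\label{local2}
\end{align}
where \(c_1,\delta>0\) depend only on \(\alpha\) and \(M\).
\end{lem}
The proof is elementary and is given in Appendix \ref{appA}.

\begin{proof}[Proof of Theorem \ref{thm_rate}]
Apply Lemma \ref{lem_cutoff} with \(a=\kappa/6\), \(R=\frac12c_1\log n\) and \(U=[-R,R]\). By (\ref{local1}),
\[
|Vh(t,y)|\leqslant\frac Cn\,e^{C(|t|+|y|)}\Psi_0(t)e^{-y^2/2}\qquad\text{on }U\times[-R,R].
\]
So the first term in the lemma is at most \(C/n\). By (\ref{local2}), the second term is at most \(C(T_n+e^{-cR^2})\), and \(\|\Psi\|\leqslant C+T_n\). Since \(e^{-cR^2}\leqslant C/n\), we get \(\|h\|_\varphi\leqslant C(T_n+1/n)\).

Conversely, \(\Psi\leqslant|Vh(\cdot,0)|+\Psi_1\), so (\ref{easy}) gives \(T_n\leqslant C\|h\|_\varphi+Ce^{-cn}\).

Finally, \(\int hH_3=0\). For \(\alpha=2\) this orthogonality yields \(\chi^2(S_n,\N)=\kappa^2/6+\|h\|_\varphi^2\).
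\end{proof}

\begin{exm}\label{exm_old}
In the setting of Theorem \ref{thm_bcg}, suppose that \(D_\alpha(S_k\|\N)<\infty\). Put \(\psi(s)=e^{-\beta s^2/2}\E e^{sX_1}\). By (\ref{window}), \(\psi^k\) is a rescaled convolution of an \(L^\alpha\) function with a Gaussian. So it is continuous, vanishes at infinity and lies in \(L^\alpha\). Hence (I) holds with blocks of length \(k\). If \(\psi<1\) away from zero, then \(T_n^\alpha=\sqrt n\int_{|s|>\delta}\psi^{\alpha n}\) is exponentially small. If \(\psi(s)\geqslant1\) for some \(s\ne0\), the bound \(|\Psi-\Psi_0|\leqslant d_\alpha(S_n)\) at \(t=s\sqrt n\) rules out convergence.

Now let \(\alpha=2\), and let the \(X_j\) be independent, standardized and satisfy (\ref{average}). Define \(\psi\) from the average of their laws. Then \(\|\psi\|\leqslant C\), and \(\Psi(t)\leqslant\psi(t/\sqrt n)^n\) by the inequality between the arithmetic and geometric means. The estimate in Section 2.4 of \cite{zach} gives
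\[
\psi(s)\leqslant\lambda+(1-\lambda)e^{-s^2/2},\qquad\lambda=\sqrt{0.82/0.96}<1 .
\]
So \(T_n\) is exponentially small, and \(\chi^2(S_n,\N)=\kappa^2/6+O(n^{-2})\). For symmetric summands with average distance at most \(1.69\), the same argument applies with \(\lambda=\sqrt{1.69/1.97}\) and \(\kappa=0\).
\end{exm}

\begin{cor}\label{cor_pressure}
Suppose that, for a fixed \(M\) and all large \(n\), hypothesis (b) of Theorem \ref{thm_rate} holds and (G1) holds at some fixed order \(\alpha'>\alpha\). If \(\Lambda(s)<\beta s^2/2\) for all \(s\neq0\), then \(T_n\) tends to zero exponentially fast.
\end{cor}
\begin{proof}
Let \(\beta'<\beta\) be conjugate to \(\alpha'\). Jensen's and H\"older's inequalities give \(0\leqslant\Lambda_n(s)\leqslant M+\beta's^2/2\). The \(\Lambda_n\) are convex, so they are Lipschitz on bounded intervals, uniformly in \(n\). By compactness, for each \(K\) the functions \(\Lambda_n(s)-\beta s^2/2\) lie below a negative constant on \(\delta\leqslant|s|\leqslant K\) for all large \(n\). If \(K\) is large, they are at most \(-(\beta-\beta')s^2/4\) for \(|s|>K\). Hence there is \(\eta>0\) such that \(\Psi(t)\leqslant e^{-\eta t^2}\) for \(|t|>\delta\sqrt n\) and all large \(n\).
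\end{proof}

\subsection{Markov chains}
In this subsection constants may depend on the chain. Put \(\mathcal L_n(z)=\E e^{z(X_1+\cdots+X_n)}\).

\begin{prop}\label{prop_compact}
Under the hypotheses of Theorem \ref{thm_markov}, there are a Banach space \(\mathcal B\), a vector \(b\in\mathcal B\), an entire family of compact operators \(\mathcal T_z\) on \(\mathcal B\), and an entire family of bounded functionals \(\ell_z\), such that
\begin{equation}\label{transfer}
\mathcal L_n(z)=\ell_z\bigl(\mathcal T_z^{n-1}b\bigr),\qquad n\geqslant1 .
\end{equation}
Moreover \(\mathcal T_0b=b\), the eigenvalue \(1\) of \(\mathcal T_0\) is algebraically simple, and all its other eigenvalues have modulus less than one.
\end{prop}
\begin{proof}
Let \(\gamma\) be the centered normal law with variance \(M\). The density of \(Z\) is at most \(M^n\) times the density of \(\gamma^{\otimes n}\). Since \(D_\alpha\leqslant D_{\alpha'}\), the divergence of order \(\alpha\) of \((X_1,\ldots,X_n)\) from \(\gamma^{\otimes n}\) is \(O(n)\). Passing to marginals shows that it is finite for small \(n\) as well.

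Let \(\pi\) be the law of \(X_1\), and let \(h=d\pi/d\gamma\). All functions and integrals below are taken on the set \(\{h>0\}\). The chain has a transition density \(k(x,y)\) with respect to \(\gamma\), and \((X_1,\ldots,X_n)\) has density \(h(x_1)\prod_{j<n}k(x_j,x_{j+1})\) with respect to \(\gamma^{\otimes n}\). Put \(\mathcal Kg(x)=\int k(x,y)^\alpha g(y)\,\gamma(dy)\). The divergence bound says that, for some \(D\geqslant1\),
\[
\int h^\alpha\,\mathcal K^{n-1}1\,d\gamma\leqslant D^n,\qquad n\geqslant1 .
\]
Define \(w\geqslant1\) by
\[
w^\alpha=\sum_{j=0}^\infty(2D)^{-j}\mathcal K^j1 .
\]
Then \(\int(hw)^\alpha\,d\gamma\leqslant2D\), so \(w\) is finite almost everywhere. Also \(\mathcal K(w^\alpha)\leqslant2Dw^\alpha\). Thus the kernel \(\widetilde k(x,y)=k(x,y)w(y)/w(x)\) satisfies
\begin{equation}\label{rows}
\int\widetilde k(x,y)^\alpha\,\gamma(dy)\leqslant2D\qquad\text{for almost every }x .
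\end{equation}

Take \(\mathcal B=L^{2\beta}(\gamma)\), \(b=1/w\), and
\[
\mathcal T_zg(x)=\int\widetilde k(x,y)e^{zy}g(y)\,\gamma(dy),\qquad\ell_z(g)=\int h(x)w(x)e^{zx}g(x)\,\gamma(dx).
\]
Multiplication by \(e^{zy}\) is an entire family of bounded operators from \(L^{2\beta}(\gamma)\) to \(L^\beta(\gamma)\). By (\ref{rows}), the map \(x\mapsto\widetilde k(x,\cdot)\) is bounded and measurable with values in the separable space \(L^\alpha(\gamma)\). It is therefore a limit of simple functions in \(L^{2\beta}(\gamma;L^\alpha(\gamma))\). So the operator with kernel \(\widetilde k\), acting from \(L^\beta(\gamma)\) to \(L^{2\beta}(\gamma)\), is a norm limit of operators of finite rank. Hence \(\mathcal T_z\) is compact and entire in \(z\). The functionals \(\ell_z\) are bounded and entire because \(hw\in L^\alpha(\gamma)\). The factors \(w\) cancel in the iterated integral, which gives (\ref{transfer}) and \(\mathcal T_0b=b\).

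By H\"older's inequality, \(g\mapsto wg\) maps \(\mathcal B\) injectively into \(L^1(\pi)\). It carries \(\mathcal T_0\) to the Markov operator \(P\) of the chain. Mixing implies that \(P^nG\to\int G\,d\pi\) weakly in \(L^1(\pi)\) for every \(G\in L^1(\pi)\). Suppose that \(PG=\lambda G\) with \(G\neq0\) and \(|\lambda|\geqslant1\). Then \(\lambda^n\) converges, so \(\lambda=1\) and \(G\) is constant. The equation \(PG=G+1\) has no solution in \(L^1(\pi)\), because \(\pi\) is invariant. So the eigenvalue \(1\) is algebraically simple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_markov}]
Since \(\mathcal T_0\) is compact, its spectrum apart from the simple eigenvalue \(1\) lies in a disc of radius less than one. Under a small analytic perturbation an isolated simple eigenvalue and its projection vary analytically, and the rest of the spectrum stays in a slightly larger disc \citep[Chapter VII, \S1]{kato}. So there are \(r>0\), \(\vartheta<1\), and analytic functions \(\lambda,\xi\) with \(\lambda(0)=\xi(0)=1\), such that
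\[
\mathcal L_n(z)=\xi(z)\lambda(z)^n+O(\vartheta^n)\qquad\text{uniformly for }|z|\leqslant r .
\]
Decrease \(r\) so that \(|\lambda|\geqslant\sqrt\vartheta\) and \(|\xi-1|\leqslant1/2\) on this disc. For large \(n\), the function \(\mathcal L_n\) then has no zeros there, and \(\log\mathcal L_n=n\log\lambda+O(1)\). Hence \(\Lambda=\log\lambda\) near zero. Cauchy's estimates give
\[
\E S_n^2=\Lambda''(0)+O(1/n),\qquad\kappa=\frac{\Lambda'''(0)}{\sqrt n}+O(n^{-3/2}).
\]
In particular \(\Lambda''(0)=1\). Condition (G2) holds by the Markov property. So hypothesis (b) of Theorem \ref{thm_rate} holds for large \(n\), with a larger \(M\). If \(\Lambda(s)<\beta s^2/2\) for all \(s\neq0\), then Corollary \ref{cor_pressure} and Theorem \ref{thm_rate} give convergence at the stated rates.

Conversely, suppose that \(d_\alpha(S_n)\to0\). Fix a real \(s\neq0\) and put \(\rho=e^{-\beta s^2/2}\). By (\ref{easy}),
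\[
\mathcal L_n(s)\rho^n=\Psi(s\sqrt n)\leqslant d_\alpha(S_n)+\Psi_0(s\sqrt n)\to0 .
\]
Therefore the series \(G(\zeta)=\sum_{n\geqslant0}\mathcal L_{n+1}(s)\zeta^n\) converges for \(|\zeta|<\rho\), and \((\rho-|\zeta|)G(\zeta)\to0\) as \(|\zeta|\uparrow\rho\). By (\ref{transfer}), we have \(G(\zeta)=\ell_s((1-\zeta\mathcal T_s)^{-1}b)\) for small \(\zeta\). Since \(\mathcal T_s\) is compact, \(G\) extends meromorphically to the whole plane. The growth bound excludes poles on the circle \(|\zeta|=\rho\). So the radius of convergence of the series, which equals \(e^{-\Lambda(s)}\), is strictly greater than \(\rho\). Thus \(\Lambda(s)<\beta s^2/2\).
\end{proof}

\subsection{Ferromagnets and the fourth moment}
\begin{thm}\label{thm_ferro}
Let \((\sigma_1,\ldots,\sigma_n)\) have a density on \([-1,1]^n\) proportional to \(\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)\), where \(J_{ij}\geqslant0\) and \(\sum_{i<j}J_{ij}\leqslant Mn\). Suppose that \(v=\frac1n\operatorname{Var}(\sum_j\sigma_j)\) lies in \([1/M,M]\), and put \(X_j=\sigma_j/\sqrt v\). Then, for every \(1<\alpha<\infty\) and \(n\geqslant n_0(\alpha,M)\),
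\[
d_\alpha(S_n)\asymp3-\E S_n^4 .
\]
\end{thm}
\begin{proof}
The density of \(X\) is at most \(e^{Cn}\) and is supported in \([-\sqrt M,\sqrt M]^n\). So (G1) holds with a standard Gaussian \(Z\) and a larger constant. Extend each pair factor by the value \(1\) outside the range of the spins. Then \(\varepsilon_{\{i,j\}}\leqslant2J_{ij}\), so (G2) holds too.

We use the Lee--Yang theorem in the form of \cite{newman74}. It states that if the single-spin law is even and compactly supported, and its Laplace transform has only purely imaginary zeros, then for nonnegative couplings the Laplace transform of the total spin has only purely imaginary zeros. Here the single-spin transform is \(\sinh z/z\). As in \cite{newman75}, Hadamard's factorization now gives
\[
L(z)=\prod_k(1+b_kz^2),\qquad b_k>0,\qquad\sum_kb_k=\frac12 .
\]
Put \(\eta=\sum_kb_k^2\). Comparing coefficients gives \(3-\E S_n^4=12\eta\). With \(H_4(x)=x^4-6x^2+3\), H\"older's inequality yields
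\[
12\eta=\Bigl|\int(p-\varphi)H_4\Bigr|\leqslant Cd_\alpha(S_n).
\]

For the upper bound, note that \(\Psi\leqslant\Psi_0\). Let \(R=\eta^{-1/4}/2\). If \(|z|^2\leqslant2R^2\), then \(|b_kz^2|\leqslant1/2\) for all \(k\). Hence \(|\log L(z)-z^2/2|\leqslant\eta|z|^4\leqslant1/4\), and
\[
|e^{-z^2/2}L(z)-1|\leqslant2\eta|z|^4 .
\]
Lemma \ref{lem_cutoff} with \(a=0\) and \(U=[-R,R]\) gives
\[
d_\alpha(S_n)\leqslant C\bigl(\eta+e^{-c/\sqrt\eta}+e^{-cn}\bigr)\leqslant C(\eta+e^{-cn}).
\]
Finally, \(|S_n|\leqslant\sqrt{Mn}\), so \(t^2/2-\eta t^4/2\leqslant\log L(t)\leqslant t\sqrt{Mn}\) for \(t>0\). Taking \(t=4\sqrt{Mn}\) gives \(\eta\geqslant1/(32Mn)\). Thus \(e^{-cn}\leqslant C\eta\).
\end{proof}

\appendix
\section{Appendix: The Laplace transform near the origin}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem_local} under hypothesis (a)]
Put \(b_j=1+a_j\), so that \(\sum_jb_j\leqslant2Mn\), and let \(\lambda=1/(4\beta M)\). Substitute \(s=\sqrt{2\lambda}\,\N\) in (I1) and average over \(\N\). This gives \(\E e^{\lambda X_j^2}\leqslant\sqrt2\,e^{a_j}\leqslant e^{b_j}\). With \(C_1=\sqrt{2/\lambda}\), we claim that
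\begin{equation}\label{moments}
\E|X_j|^ke^{r|X_j|}\leqslant Cb_j^{(k-2)/2}e^{C_1r\sqrt{b_j}},\qquad k=2,3,4,\quad0\leqslant r\leqslant1 .
\end{equation}
On the event \(|X_j|\leqslant C_1\sqrt{b_j}\) this follows from \(\E X_j^2\leqslant M\). On its complement the integrand is at most \(Ce^{\lambda X_j^2/2}\leqslant Ce^{\lambda X_j^2-b_j}\), whose expectation is at most \(C\). In particular \(|\E X_j^3|\leqslant Cb_j\), so \(|\kappa|\leqslant C/\sqrt n\).

Let \(w=z/\sqrt n\) with \(|w|\leqslant1\). Then \(|w|\sqrt{b_j}\leqslant C|z|\). Taylor's formula and (\ref{moments}) give
\[
\xi_j:=e^{-v_jw^2/2}\,\E e^{wX_j}-1=\frac{\E X_j^3}6w^3+O\bigl(b_j|w|^4e^{C|z|}\bigr).
\]
Hence
\[
\sum_j\xi_j=\frac\kappa6z^3+O\Bigl(\frac{e^{C|z|}}n\Bigr),\qquad\sum_j|\xi_j|\leqslant\frac{Ce^{C|z|}}{\sqrt n}.
\]
The last sum is at most one if \(c_1\) is small, \(|z|\leqslant c_1\log n\) and \(n\geqslant n_0\). In that case \(|\prod_j(1+\xi_j)-1-\sum_j\xi_j|\leqslant(\sum_j|\xi_j|)^2\). This proves (\ref{local1}).

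Now let \(s\) be real with \(|s|\leqslant1\), and fix \(b\geqslant3\). If \(b_j\leqslant b\), then (\ref{moments}) gives
\[
\log\E e^{sX_j}\leqslant\frac{v_js^2}2+C_b|s|^3,
\]
where \(C_b\) may depend on \(b\). If \(b_j>b\), we claim that
\[
\log\E e^{sX_j}\leqslant\log\bigl(1+Cs^2e^{C_1|s|\sqrt{b_j}}\bigr)\leqslant\frac{Cs^2b_j}{\log b_j}.
\]
The first inequality follows from (\ref{moments}) with \(k=2\). If \(C_1|s|\sqrt{b_j}\leqslant\frac12\log b_j\), the middle term is at most \(Cs^2\sqrt{b_j}\). Otherwise it is at most \(C|s|\sqrt{b_j}\), and \(1\leqslant2C_1|s|\sqrt{b_j}/\log b_j\). The claim follows in both cases.

Summing over \(j\), with \(s=t/\sqrt n\) and \(|t|\leqslant\delta\sqrt n\), we obtain
\[
\log L(t)\leqslant t^2\Bigl(\frac12+C_b\delta+\frac C{\log b}\Bigr).
\]
Choose first \(b\) large and then \(\delta\) small, so that the bracket is at most \((1+\beta)/4\). This is (\ref{local2}).
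\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_local} under hypothesis (b)]
This is the usual argument from a zero-free disc; compare \cite{bryc}. Let \(r=\sqrt n/M\). In the disc \(|z|<r\) the function \(\log L\) is analytic, and we take the branch that vanishes at zero. By (\ref{easy}), its real part is at most \(Mn+\beta r^2/2\leqslant Cn\). By the Borel--Carath\'eodory inequality, its \(k\)-th Taylor coefficient is at most \(2Cnr^{-k}\) in modulus. Hence \(|\kappa|\leqslant C/\sqrt n\), and for \(|z|\leqslant r/2\)
\[
\log L(z)-\frac{z^2}2=\frac\kappa6z^3+O\Bigl(\frac{|z|^2+|z|^4}n\Bigr).
\]
Exponentiating for \(|z|\leqslant\log n\) gives (\ref{local1}). For real \(|t|\leqslant\delta\sqrt n\) with \(\delta\leqslant1/(2M)\), the right side is at most \(C(\delta+1/n)t^2\). This gives (\ref{local2}) for small \(\delta\) and \(n\geqslant n_0\).
\end{proof}

\end{document}
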